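# A Conservation Law for Same-Sample and Held-Out Confidence in Open-Ended Question Answering

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model's plurality answer can be scored by its frequency in the $n$ samples that selected it (Sem$_1$) or in held-out samples (Sem$_2$). On average, the first score exceeds the model's modal probability by an amount $J_n$, and the second falls short of it by an amount $S_n$. Wang et al. (2026) described a small-margin regime in which Sem$_2$ is the closer one. We determine how far this advantage extends.

Under uniform tie-breaking, we prove that $J_n-S_n$ telescopes in $n$, apart from a term caused by ties among three or more answers. Over all questions with top-two margin $\Delta$, the largest net advantage $\sum_n(J_n-S_n)$ is $(1/6+o(1))\log^2(1/\Delta)$ as $\Delta\to0$, although $\sum_nJ_n$ is at least the runner-up probability divided by $\Delta$. For a fixed population with bounded margin density, the cumulative advantage is bounded. If modal probabilities are bounded below and $\Pr(\Delta\le t)=t^{\alpha+o(1)}$, the ratio of the two population biases has logarithmic average exactly $\alpha$.

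In the Gaussian limit with $K$ answers, we find the exact range of margins at which Sem$_2$ can be closer, and show that the earlier criterion fails already for $K=3$. The largest expected gap between the scores is $(0.520\ldots+o(1))/\sqrt n$, attained asymptotically by a five-way tie. When every bin is overconfident, $J_n$ and $S_n$ average to the distances of the two calibration errors from that of the oracle confidence.

## 1 Introduction

Agreement among sampled answers is a common confidence signal for black-box language models [2, 3]. Wang et al. [1] give this signal a population target: the probability of the model's most likely semantic answer. Their same-sample score Sem$_1$ overestimates the target, because the winning answer tends to have been lucky. Their held-out score Sem$_2$ underestimates it, because the winning answer may not be the most likely one.

The sharpest comparison in [1] says that Sem$_2$ is closer to the target in a *Jensen-dominated regime*, where the standardized top-two margin is below $0.612$. This comparison has two limitations. The regime shrinks as $n$ grows, so it does not say which score is better on a fixed population of questions. Its derivation also keeps only two answers, whereas an open-ended question can have many close competitors.

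We remove both limitations. Our main tool is an exact identity for every sample size and every answer distribution, with ties broken uniformly (Theorem 4.1). What Sem$_2$ gains at small sample sizes it gives back at larger ones, up to a term generated by triple ties. We find the largest possible size of that term, including its leading constant (Theorem 4.2). This is a lower bound on the cumulative bias of Sem$_2$, together with an example that attains it.

For fixed populations with modal probabilities bounded below, the identity shows that the comparison is governed by the margin exponent $\alpha$. A lasting constant-factor advantage for Sem$_2$ requires $\alpha<1$, so near-ties must be more common than a bounded margin density allows (Theorem 5.2). We then give the regime diagram for $K$ answers in the Gaussian limit (Theorem 5.3) and the asymptotically largest gap between the scores (Theorem 5.4). All proofs are in Appendix A.

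## 2 Related Work

The opposite biases of same-sample and held-out estimators of a maximum are studied by van Hasselt [4]. Viakhirev et al. [5] bound each bias sharply in terms of the total noise variance. Berman et al. [6] compare corrections for the winner's curse, and Shah and Li [7] study the cost of unbiased best-of-$N$ evaluation. Zhang and Amini [8] give minimax rates for a population functional of test-time voting. Our subject is the relation between the two biases on the same question or population, for which [1] is the closest work we know.

Several ideas here have classical counterparts. That in-sample optimism can match out-of-sample loss underlies the slope heuristics [9]. The regret of following the leader is controlled by changes of leader [10]. The first identity in Theorem 4.1 is a jackknife calculation [11], and ties for first place among i.i.d. variables are analyzed in [12]. We also use the optimality of the natural selection rule [13] and a hazard-rate comparison for maxima [14], and include short proofs of both.

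## 3 Preliminaries

**Answers and votes.** A question has probabilities $\pi_1\ge\dots\ge\pi_K$ on finitely many semantic classes, with zeros allowed. Its oracle confidence is $c=\pi_1$ and its margin is $\Delta=\pi_1-\pi_2$. After $n\ge1$ independent votes, let $X_k(n)$ be the count of class $k$ and $M_n$ the largest count. The *leaders* are the classes with count $M_n$. They form a set $\mathcal L_n$ of size $\ell_n$.

The selected answer $\hat z$ is uniform on $\mathcal L_n$. Choosing the leader that appeared first gives the same law. Theorems 5.3 and 5.4 hold for every tie-breaking rule.

**The two scores.** Sem$_1$ is $\hat c_1=M_n/n$. Sem$_2$ is the frequency $\hat c_2$ of $\hat z$ in a fresh sample of any positive size. The *Jensen bias* and the *selection bias* are
$$J_n=\mathbb E\hat c_1-c\ge0,\qquad S_n=c-\mathbb E\hat c_2=c-\mathbb E\pi_{\hat z}\ge0 .$$
As in the theory of [1], both scores use the same selection size $n$. A bar denotes an average over questions $q\sim\mathcal Q$. The number of classes need not be bounded over $\mathcal Q$.

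**From bias to calibration error.** For a score $s$, a correctness label $a$ and fixed bins $I$, let $\operatorname{ECE}(s,a)=\sum_I|\mathbb E[(s-a)\mathbf 1\{s\in I\}]|$. Call $s$ *binwise overconfident* if each of these expectations is nonnegative. In that case the ECE equals $\mathbb Es-\mathbb Ea$.

Let $\hat a$ be the correctness of $\hat z$ and put $\mathrm{ECE}^\circ=\operatorname{ECE}(c_q,\hat a)$. If $\hat c_1$, $\hat c_2$ and $c_q$ are binwise overconfident, then
$$\operatorname{ECE}(\hat c_1,\hat a)-\mathrm{ECE}^\circ=\bar J_n,\qquad \mathrm{ECE}^\circ-\operatorname{ECE}(\hat c_2,\hat a)=\bar S_n. \tag{1}$$
The proof of [1, Theorem 5.7] uses this oracle value, $\mathbb Ec_q-\mathbb E\hat a$. Using the label of the true mode instead adds an accuracy term, which we do not study. If all classes are incorrect, (1) holds and the two oracles coincide.

**The two-class comparison.** Put $p=\pi_1+\pi_2$ and $\tilde m=\Delta\sqrt{n/p}$. The expansions in [1] are
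$$J_n\approx\sqrt{p/n}\,\big[\varphi(\tilde m)-\tilde m\Phi(-\tilde m)\big],\qquad S_n\approx\sqrt{p/n}\;\tilde m\Phi(-\tilde m), \tag{2}$$
where $\varphi$ and $\Phi$ are the standard normal density and distribution function. The first expression is the larger one exactly when $\tilde m<m_2\approx0.612$.

## 4 A Conservation Law for the Two Biases

### 4.1 The exact identity

Let $g(1)=0$ and $g(\ell)=(\ell-2)/(\ell-1)$ for $\ell\ge2$. Define
$$T_n=\mathbb E\Big[\frac{M_n}n\mathbf 1\{\ell_n\ge2\}\Big],\qquad V_n=\mathbb E\Big[\frac{M_n}n\,g(\ell_n)\Big],\qquad \tau_n=\mathbb E\Big[1-\frac1{\ell_n}\Big].$$
Only ties among at least three classes contribute to $V_n$.

**Theorem 4.1 (Conservation law).** *For every $\pi$ and $n\ge1$,*
$$n(J_n-J_{n+1})=T_{n+1},\qquad S_n+J_{n+1}=2T_{n+1}-V_{n+1}-(\tau_{n+1}-\tau_n). \tag{3}$$
*With $\Psi_n=(2n-1)J_n+\tau_n$, it follows that*
$$J_n-S_n=\Psi_{n+1}-\Psi_n+V_{n+1}. \tag{4}$$
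*If $\Delta>0$, then*
$$\sum_{n\ge1}(J_n-S_n)=\sum_{n\ge1}V_n-(1-c),\qquad \sum_{n\ge1}J_n\ge\frac{\pi_2}{\Delta}, \tag{5}$$
*with equality in the last bound when $K=2$.*

With two classes, the total Jensen bias is $\pi_2/\Delta$ and the total selection bias is $\pi_2/\Delta+\pi_2$. The gain in the Jensen-dominated regime is therefore repaid in full. Only triple ties can produce a net gain.

### 4.2 The largest net advantage

**Theorem 4.2 (Sharp net advantage).** *Take the supremum over all $K$ and all $\pi$ with margin $\Delta$. As $\Delta\to0$,*
$$\sup_\pi\ \sum_{n\ge1}(J_n-S_n)=\Big(\frac16+o(1)\Big)\log^2\frac1\Delta .$$
*The value is attained asymptotically by $\lfloor\Delta^{-1/2}\rfloor$ classes, with all non-modal classes equally likely. Moreover, $\sum_nV_n\le C\log^2(e/\Delta)$ for every $\pi$ with $\Delta>0$, where $C$ is universal.*

By (5), the two total biases have ratio tending to one whenever $\Delta\to0$ and $c\gg\Delta\log^2(1/\Delta)$, however many classes there are.

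## 5 Theoretical Analysis

### 5.1 Fixed populations

The first consequence needs no assumption on the number of classes or on the modal probabilities.

**Corollary 5.1 (Bounded cumulative advantage).** *If $\Pr(\Delta_q\le t)\le Bt$ for all $t>0$, then for every $N$,*
$$-1\le\sum_{n\le N}(\bar J_n-\bar S_n)\le CB,$$
*where $C$ is universal. If also $\mathbb E[\pi_{q,2}/\Delta_q]=\infty$, then $\sum_{n\le N}\bar S_n\big/\sum_{n\le N}\bar J_n\to1$.*

The next result covers every finite margin exponent in the sense of [15]. It allows arbitrary near-ties among further classes.

**Theorem 5.2 (The bias ratio is the margin exponent).** *Suppose that $c_q\ge c_0>0$ almost surely and that $\Pr(\Delta_q\le t)=t^{\alpha+o(1)}$ as $t\downarrow0$, with $0\le\alpha<\infty$. Then, for a constant $C_{\mathcal Q}$,*
$$\sum_{n<N}\frac1n\,\frac{\bar S_n}{\bar J_n}=\log\frac1{N\bar J_N^{\,2}}+C_{\mathcal Q}+o(1)=(\alpha+o(1))\log N. \tag{6}$$
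*Furthermore, $\bar S_n/\bar J_n\to\alpha$ if and only if $\bar J_n$ is regularly varying.*

Regular variation means that, for some $\beta$, $\bar J_{\lfloor\theta n\rfloor}/\bar J_n\to\theta^{-\beta}$ for every $\theta>0$.

By (6), a guarantee $\bar S_n\le\rho\bar J_n$ for all large $n$ forces $\alpha\le\rho$. Under regular variation, Sem$_2$ is eventually closer when $\alpha<1$, and Sem$_1$ is eventually closer when $\alpha>1$. At $\alpha=1$ they are asymptotically equally far from the target, so their average has bias $o(\bar J_n)$.

### 5.2 The low-margin regime with many classes

Fix $K$ and let $\pi$ depend on $n$, with
$$(c-\pi_k)\sqrt{n/c}\to d_k\in[0,\infty],\qquad d_2<\infty .$$
We call $\mathbf d=(0,d_2,\dots,d_K)$ the *profile*. Every nondecreasing profile occurs for some sequence of questions, and $\tilde m\to d_2/\sqrt2$.

Let $\xi_1,\dots,\xi_K$ be independent standard normal variables, and let $\hat k$ maximize $\xi_k-d_k$. Set
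$$\mathsf J=\mathbb E\max_k(\xi_k-d_k),\qquad \mathsf S=\mathbb E\,d_{\hat k}.$$
Also put $W_K=\max_{k\ge2}\xi_k-\xi_1$ and $e_K(d)=\mathbb E[W_K-d\mid W_K>d]$.

**Theorem 5.3 (Regimes for $K$ classes).** *Along such a sequence, $\sqrt{n/c}\,(J_n,S_n)\to(\mathsf J,\mathsf S)$. The limits satisfy the following.*

*(a) Among profiles with $d_2=d$, the minimum of $\mathsf S/\mathsf J$ is $d/e_K(d)$, attained at $d_2=\dots=d_K$. Hence some profile with standardized margin $\tilde m$ has $\mathsf S<\mathsf J$ if and only if $\tilde m<m_K$, where $m_K$ is the unique solution of $e_K(\sqrt2m)=\sqrt2m$. As $K\to\infty$, $m_K\sim\frac12\sqrt{\log K}$.*

*(b) For fixed $d\ge0$, let $Y=\max(\xi_1,\xi_2-d)$. As $K\to\infty$,*
$$\sup_{\mathbf d:\,d_2=d}\frac{\mathsf S}{\mathsf J}=(\kappa(d)+o(1))\sqrt{2\log K},\qquad \kappa(d)=\sup_{x\in\mathbb R}\frac{\Pr(Y<x)}{\mathbb E\max(Y,x)}\in(0,\infty).$$
*There is a $K_0$ such that, for every $K\ge K_0$ and every margin, some profile has $\mathsf S>\mathsf J$.*

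*(c) For $K=3$, some finite profile has $\tilde m<m_2$ and $\mathsf S>\mathsf J$.*

With all classes marked incorrect, part (c) is a counterexample to [1, Theorem 5.7] as stated. The reduction to two classes in that proof bounds the chance that a third class wins by a quantity that need not vanish when $\tilde m$ is bounded. The expansions (2) are valid when $d_3=\infty$.

**Regime structure.** For $K\ge K_0$, the limit has two regimes.

- If $\tilde m\ge m_K$, Sem$_1$ is at least as close as Sem$_2$ for every profile.
- If $\tilde m<m_K$, either score can be closer. No top-two margin, not even an exact tie, guarantees an advantage for Sem$_2$.

### 5.3 The largest gap

Under (1), the reduction in ECE from Sem$_1$ to Sem$_2$ is $\bar J_n+\bar S_n$. The two-class formula (2) allows at most $\varphi(0)/\sqrt n\approx0.399/\sqrt n$. Let $a_k=\mathbb E\max_{j\le k}\xi_j$.

**Theorem 5.4 (Five answers give the largest gap).** *As $n\to\infty$,*
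$$\sqrt n\,\sup_{K,\pi}(J_n+S_n)\longrightarrow\max_{k\ge1}\frac{a_k}{\sqrt k}=\frac{a_5}{\sqrt5}\approx0.5201 .$$
*The uniform distribution on five classes attains the limit. Every sequence attaining it converges to that distribution.*

## 6 Conclusion

The Jensen and selection biases are tied together by an exact identity. Summed over sample sizes, holding out gains at most $(1/6+o(1))\log^2(1/\Delta)$ on a question with margin $\Delta$, and this is attained. On fixed populations with modal probabilities bounded below, the margin exponent determines the logarithmic average of the bias ratio. These results concern mean bias and transfer to ECE under (1). Calibration errors with both overconfident and underconfident bins are not covered.

## A Proofs

Let $\eta=\max_k|X_k(n)/n-\pi_k|$. An empirical distribution function satisfies $\Pr(\|F_n-F\|_\infty\ge u)\le2e^{-2nu^2}$ [16]. Each class frequency is a difference of two of its values, so
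$$\Pr(2\eta\ge u)\le2e^{-nu^2/8}. \tag{7}$$
We have $J_n=\mathbb E(\max_{k\ge2}X_k(n)-X_1(n))^+/n\le\mathbb E(2\eta-\Delta)^+$. A tie forces $2\eta\ge\Delta$. Hence
$$J_n\le2\int_\Delta^\infty e^{-nu^2/8}\,du,\qquad \Pr(\ell_n\ge2)\le2e^{-n\Delta^2/8}. \tag{8}$$

### A.1 Proof of Theorem 4.1

Given the counts after $n+1$ votes, the last vote lies in class $k$ with probability $X_k(n+1)/(n+1)$.

**The largest count.** The following three events coincide: $M_{n+1}=M_n+1$; the last vote goes to a class in $\mathcal L_n$; the last vote belongs to the sole leader at time $n+1$. Their probabilities are, respectively,
$$c+(n+1)J_{n+1}-nJ_n=\mathbb E\,\pi(\mathcal L_n)=c+J_{n+1}-T_{n+1}. \tag{9}$$
This gives the first identity in (3).

**The number of leaders.** Consider the change in $1-1/\ell_n$. If the new vote goes to a leader, this quantity drops to zero. Since $\mathbb E[\pi(\mathcal L_n)/\ell_n]=c-S_n$, the expected drop is, by (9),
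$$\mathbb E\big[\pi(\mathcal L_n)(1-1/\ell_n)\big]=J_{n+1}+S_n-T_{n+1}.$$

The only other change occurs when $\ell:=\ell_{n+1}\ge2$ and the last vote belongs to one of these $\ell$ leaders. The quantity then rises by $1/(\ell(\ell-1))$. Given the new counts, this happens with probability $\ell M_{n+1}/(n+1)$. The expected rise is therefore
$$\mathbb E\Big[\frac{M_{n+1}}{n+1}\,\frac{\mathbf 1\{\ell\ge2\}}{\ell-1}\Big]=T_{n+1}-V_{n+1}.$$
The rise minus the drop equals $\tau_{n+1}-\tau_n$, which is the second identity in (3). Eliminating $T_{n+1}$ gives (4).

**The sums.** We have $\Psi_1=1-c$. If $\Delta>0$, then (8) shows that $\Psi_n\to0$ and that $V_n$ is summable. Summing (4) gives the first part of (5).

For the second part, put $W_n=X_2(n)-X_1(n)$. Then $J_n\ge\mathbb EW_n^+/n$, with equality when $K=2$. Kac's formula (see [17]) states that a random walk with integrable increments satisfies
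$$\sum_{n\le N}\frac{\mathbb EW_n^+}n=\mathbb E\max_{0\le j\le N}W_j .$$
Our walk reaches height $j\ge1$ with probability $(\pi_2/\pi_1)^j$. Its expected supremum is thus $\pi_2/\Delta$. ∎

### A.2 Proof of Theorem 4.2

By (5), it suffices to estimate $\sum_nV_n$. Write $D=\log(1/\Delta)$.

**Poissonization.** For $t>0$, let the $X_k$ be independent Poisson variables with means $\mu_k=t\pi_k$. Put $\nu=tc$. Let $M$ be their maximum, $\ell$ its multiplicity, and $v(t)=\mathbb E[Mg(\ell)]$. Conditioning on the total count gives $v(t)=\sum_{n\ge1}e^{-t}t^n\,nV_n/n!$. Hence
$$\sum_nV_n=\int_0^\infty v(t)\,\frac{dt}t. \tag{10}$$

**Two Poisson estimates.** Let $X$ be Poisson with mean $\mu>0$, let $m\ge0$ be an integer, and put $r=\mathbb E[X-\mu\mid X>m]$. Apply $\mathbb E[(X-\mu)f(X)]=\mu\,\mathbb E[f(X+1)-f(X)]$ to $f(x)=\mathbf 1\{x>m\}$ and to $f(x)=(x-\mu)\mathbf 1\{x>m\}$. This gives $r=\mu\Pr(X=m)/\Pr(X>m)$ and
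$$r^2\le\mathbb E[(X-\mu)^2\mid X>m]=\mu+(m+1-\mu)r .$$
Consequently,
$$m-\mu\le\mu\,\frac{\Pr(X=m)}{\Pr(X>m)}\le(m+1-\mu)^++\sqrt\mu. \tag{11}$$

Next let $Q=\max_k(X_k-\mu_k)^+$ and $\psi(x)=e^x-1-x\ge0$. For $s>0$, convexity in $\mu_k\in[0,\nu]$ gives
$$\mathbb E\psi(sQ)\le\sum_k\mathbb E\psi\big(s(X_k-\mu_k)\big)=\sum_k\big(e^{\mu_k\psi(s)}-1\big)\le c^{-1}e^{\nu\psi(s)}.$$
Since $e^x\le2\psi(x)+2$, we obtain $\mathbb Ee^{sQ}\le4c^{-1}e^{\nu\psi(s)}$. Jensen's inequality and the Chernoff bound yield
$$\mathbb EQ\le\frac{\log(4/c)+\nu\psi(s)}s,\qquad \Pr(Q\ge u)\le\frac4c\exp\Big(-\frac{u^2}{2(\nu+u)}\Big). \tag{12}$$
We will also use $M\le\nu+Q$ and $c\ge\Delta=e^{-D}$.

Fix $\epsilon\in(0,1/4)$. Put $t_1=32\epsilon^{-2}D/c$ and $t_2=10Dc/\Delta^2$. We bound (10) separately on $t\le t_1$, on $t\ge t_2$, and on $[t_1,t_2]$ if that interval is nonempty.

**Upper bound for $t\le t_1$.** If $t\le1$, then $v(t)\le t$.

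If $t\ge1$ and $\nu\le1$, take $s=\log(e/\nu)$ in (12). This gives $v(t)\le1+(D+5)/\log(e/\nu)$, and here $\nu\ge e^{-D}$.

If $1\le\nu\le32\epsilon^{-2}D$, take $s=1$ to get $v(t)\le2\nu+D+2$.

Together these ranges contribute $O_\epsilon(D\log D)$ to (10).

**Upper bound for $t\ge t_2$.** A tie includes some class $k\ge2$ with $X_k\ge X_1$. Therefore
$$v(t)\le\sum_{k\ge2}\mathbb E\big[X_k\mathbf 1\{X_k\ge X_1\}\big]=\sum_{k\ge2}\mu_k\Pr(X_k+1\ge X_1).$$
Use the Chernoff bound with $s=\Delta/(2c)\le1/2$ and $\mu_k\le\nu-t\Delta$. Each probability is at most
$$e^s\exp\big(-t\Delta s+\nu(e^s+e^{-s}-2)\big)\le2e^{-t\Delta^2/(5c)}.$$
So this range contributes at most $10c\le10$.

**Upper bound for $t_1\le t\le t_2$.** Define
$$\mathcal G=\{Q\le\epsilon\nu,\ X_1\ge(1-\epsilon)\nu\},\qquad H=\big(\min(Q,\epsilon\nu)+1+\sqrt\nu\big)^2 .$$
By (12) and the Poisson lower-tail bound, $\Pr(\mathcal G^c)\le5e^{-7D}$. Since $\mathbb EM^2\le t^2+t$ and $t\le10De^{2D}$, Cauchy–Schwarz gives $\mathbb E[M\mathbf 1_{\mathcal G^c}]=o(1)$. On $\mathcal G$, we have $M\le(1+\epsilon)\nu$, and every leader $k$ has $\mu_k\ge M-Q\ge(1-2\epsilon)\nu$.

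Take a count vector $x\in\mathcal G$ with $\ell\ge3$ leaders at level $m$. Choose two leaders $k<l$ and raise their counts by positive integers $i$ and $j$. The resulting vector $y$ determines $(x,k,l,i,j)$. Indeed, $m$ is its third-largest entry, and $k,l$ are the only coordinates above $m$.

Also $H(y)\ge H(x)$, because $H$ is nondecreasing in each count. Summing over all these distinct vectors $y$ gives
$$\mathbb EH\ge\sum_{\substack{x\in\mathcal G\\ \ell\ge3}}\Pr(X=x)\,H(x)\sum_{\substack{k<l\\ \text{leaders}}}\frac{\Pr(X_k>m)}{\Pr(X_k=m)}\,\frac{\Pr(X_l>m)}{\Pr(X_l=m)} .$$
By (11), each ratio is at least $(1-2\epsilon)\nu/\sqrt{H(x)}$. Moreover $\binom\ell2\ge6g(\ell)$ for $\ell\ge3$. Hence
$$\mathbb EH\ge6(1-2\epsilon)^2\nu^2\,\mathbb E[g(\ell)\mathbf 1_{\mathcal G}].$$

Integrating the tail bound in (12) gives $\mathbb E\min(Q,\epsilon\nu)^2\le2(1+\epsilon)\nu(\log(4/c)+1)$. Thus $\mathbb EH/\nu\le2(1+\epsilon)\log(1/c)+O(\sqrt D)$, and
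$$v(t)\le\frac{(1+\epsilon)^2}{3(1-2\epsilon)^2}\log\frac1c+O(\sqrt D).$$
The range has logarithmic length $\log(t_2/t_1)\le2\log(c/\Delta)$. Since $\log(1/c)\log(c/\Delta)\le D^2/4$, it contributes at most $(1/6+O(\epsilon))D^2+O(D^{3/2})$.

Letting $D\to\infty$ and then $\epsilon\to0$ proves the asymptotic upper bound. For $\Delta$ bounded away from zero, (8) bounds $\sum_nV_n$ by a constant. This proves the bound $C\log^2(e/\Delta)$.

**Lower bound.** Let $K=\lfloor\Delta^{-1/2}\rfloor$ and $b=(1-\Delta)/K$. Set $\pi_1=b+\Delta$ and $\pi_2=\dots=\pi_K=b$. Consider those $t$ for which
$$\mu:=bt\in[D^2,\ b^2/\Delta^2].$$
This range has logarithmic length $(1+o(1))D$, and on it $\mu_1-\mu\le\sqrt\mu$. All estimates below are uniform over the range.

Let $p_m$ be the Poisson$(\mu)$ mass function. Put $y_m=K\sum_{j>m}p_j$ and $h=\sqrt{2\log K/\mu}\to0$. Fix $w>1$ and consider the integers $m$ with $1/w\le y_m\le w$.

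Poisson moderate deviations state that $\log\sum_{j>\mu+z\sqrt\mu}p_j\sim-z^2/2$ when $z\to\infty$ and $z=o(\sqrt\mu)$. So these integers satisfy $m-\mu\sim\sqrt{2\mu\log K}$. By (11),
$$y_{m-1}-y_m=Kp_m\sim hy_m .$$
The upper bound in (11) also shows that $y_{m-1}/y_m=1+o(1)$ whenever $m\le\mu+2\sqrt{2\mu\log K}$. Thus the $y_m$ fill $[1/w,w]$ with vanishing mesh. Chebyshev's inequality gives $\Pr(X_1<m)\to1$.

Now count the outcomes in which exactly three non-modal classes lead, at one of these levels. Since $g(3)=1/2$,
$$v(t)\ge\frac12\binom{K-1}3\sum_m m\,p_m^3\Big(1-\frac{y_{m-1}}K\Big)^{K-4}\Pr(X_1<m)=(1+o(1))\frac{\mu h^2}{12}\int_{1/w}^wy^2e^{-y}\,dy .$$
As $w\to\infty$, the integral tends to $2$. Hence $v(t)\ge(1/3-o(1))\log K=(1/6-o(1))D$. Substituting in (10) completes the proof. ∎

### A.3 Proof of Corollary 5.1

The assumption forces $B\ge1$ and $\Delta_q>0$ almost surely. By (4),
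$$\sum_{n\le N}(\bar J_n-\bar S_n)=\bar\Psi_{N+1}-\mathbb E(1-c_q)+\sum_{n\le N+1}\bar V_n ,$$
which is at least $-1$.

By (8), $\bar J_n\le2B\int_0^\infty ue^{-nu^2/8}du=8B/n$. So $\bar\Psi_n\le16B+1$. Theorem 4.2 gives $\sum_n\bar V_n\le C\,\mathbb E\log^2(e/\Delta_q)\le2eCB$. This proves the upper bound.

Under the additional assumption, (5) gives $\sum_n\bar J_n=\infty$, and the last claim follows. ∎

### A.4 Proof of Theorem 5.2

Constants in this proof may depend on $c_0$.

**Sizes of the terms.** Suppose $\Delta\le n^{-1/2}$ and $n$ is large. The increments of $X_2(n)-X_1(n)$ are bounded, with mean $-\Delta$ and variance at least $c_0/2$. By the Berry–Esseen theorem, this walk exceeds $\sqrt n$ with probability bounded below. Thus $J_n\ge C^{-1}n^{-1/2}$ for such questions.

Combining this with (8), and splitting the integral there at $n^{-1/2}\log n$, gives
$$\bar J_n=n^{-(1+\alpha)/2+o(1)}. \tag{13}$$

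By (7), $\eta\le c_0/4$ except with exponentially small probability. On that event, all leaders lie among the at most $2/c_0$ classes with probability at least $c_0/2$, and $M_n\ge nc_0/2$.

Given that two specified classes have $2m$ votes in total, they split evenly with probability at most $\binom{2m}m4^{-m}\le m^{-1/2}$. For three classes with $3m$ votes, the bound is $(3m)!\,(m!)^{-3}27^{-m}\le1/m$. Hence
$$\Pr(\ell_n\ge2)\le Cn^{-1/2},\qquad \Pr(\ell_n\ge3)\le C/n .$$
Use these bounds when $\Delta\le n^{-1/2}\log n$, and use (8) otherwise. With (13), this gives
$$\bar T_n+\bar\tau_n\le n^{o(1)}\bar J_n,\qquad \bar V_n\le n^{-1/2+o(1)}\bar J_n. \tag{14}$$

**Summation.** By (3) and (13), $\bar J_n$ is positive and nonincreasing. Put
$$\epsilon_n=1-\frac{\bar J_{n+1}}{\bar J_n}=\frac{\bar T_{n+1}}{n\bar J_n},\qquad b_n=\frac{\bar\tau_n}{n\bar J_n}.$$
Both are at most $n^{-1+o(1)}$ by (14). Also
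$$\frac{\bar\tau_{n+1}}{n\bar J_n}=b_{n+1}\Big(1+\frac1n\Big)(1-\epsilon_n)=b_{n+1}+O(n^{-2+o(1)}).$$
Average the second identity in (3) over questions and divide by $n\bar J_n$:
$$\frac{\bar S_n}{n\bar J_n}=2\log\frac{\bar J_n}{\bar J_{n+1}}-\frac1n-(b_{n+1}-b_n)+O(n^{-3/2+o(1)}).$$
The errors are summable and $b_n\to0$. Summing and applying (13) proves (6).

**Monotonicity of $S_n$.** Relabel the classes by a uniformly random permutation, and regard the relabeled probability vector as a random parameter. Suppose the observed counts satisfy $x_k\ge x_l$. Pair each permutation with the one that swaps $k$ and $l$. The inequality
$$(u-v)(u^{x_k}v^{x_l}-v^{x_k}u^{x_l})\ge0\qquad(u,v\ge0)$$
shows that class $k$ has at least the posterior mean probability of class $l$.

So plurality maximizes the expected probability of the selected class. With $n+1$ votes, it does at least as well as the rule that ignores the last vote. By symmetry, this says $S_{n+1}\le S_n$.

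**Pointwise convergence.** For $\theta>1$, (6) gives
$$\sum_{N\le n<\theta N}\frac{\bar S_n}{n\bar J_n}=-\log\theta-2\log\frac{\bar J_{\lceil\theta N\rceil}}{\bar J_N}+o(1). \tag{15}$$
If $\bar S_n/\bar J_n\to\alpha$, then (15) shows that $\bar J_n$ is regularly varying.

Conversely, suppose it is regularly varying. By (13), its index is $-\beta$ with $\beta=(1+\alpha)/2$, so (15) tends to $\alpha\log\theta$. By monotonicity, the sum in (15) is at most $(\bar S_N/\bar J_{\lceil\theta N\rceil})(\log\theta+o(1))$. Hence $\liminf\bar S_N/\bar J_N\ge\alpha\theta^{-\beta}$.

The same argument on $N/\theta\le n<N$ gives $\limsup\bar S_N/\bar J_N\le\alpha\theta^\beta$. Let $\theta\downarrow1$. ∎

### A.5 Proof of Theorem 5.3

**The limit.** Pass to a subsequence on which $c$ converges. Its limit $c_\infty$ is at least $1/K$. Classes with $d_k=\infty$ lead with probability tending to zero.

For the other classes, the vector $\sqrt{n/c}\,(X_k(n)/n-\pi_k)$ converges to a centered Gaussian vector with covariance $I-c_\infty\mathbf 1\mathbf 1^\top$. Adding one independent $N(0,c_\infty)$ variable to all coordinates makes the covariance $I$. This changes neither the maximizing index nor the expected maximum, and the limit has no ties.

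Finally, $|\hat c_1-c|\le\eta$ and $0\le c-\pi_{\hat z}\le2\eta$. So (7) supplies uniform integrability, and the expectations converge.

**Part (a).** Let $U=\max_{k\ge2}(\xi_k-d_k)$ and $U_0=\max_{k\ge2}\xi_k-d$. Then
$$\mathsf J=\mathbb E(U-\xi_1)^+,\qquad \mathsf S\ge d\Pr(U>\xi_1),$$
with equality when $d_2=\dots=d_K$.

Fix $x$. Let $o_k$ be the odds that $\xi_k-d_k>x$, and let $h_k$ be the hazard rate of $\xi_k-d_k$ at $x$. Classes with $d_k=\infty$ are omitted from the sums and products below. Since the normal hazard rate is increasing, $o_k\le o_2$ and $h_k\ge h_2$. The hazard rate of $U$ is
$$\frac{\sum_kh_ko_k}{\prod_k(1+o_k)-1}=\frac{\sum_kh_ko_k}{\int_0^1\sum_ko_k\prod_{j\ne k}(1+so_j)\,ds}\ge\frac{h_2}{\int_0^1(1+so_2)^{K-2}ds}.$$
The last expression is the hazard rate of $U_0$. If $G$ and $G_0$ denote the two survival functions, then $G_0/G$ is therefore nondecreasing.

The ratio $\Pr(U_0-\xi_1>w)/\Pr(U-\xi_1>w)$ is the mean of $G_0/G$ under the density proportional to $G(x)\varphi(x)e^{wx}$. So this ratio is nondecreasing in $w$. Comparing each $w>0$ with $w=0$ and integrating gives
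$$\frac{\mathsf J}{\Pr(U>\xi_1)}\le\mathbb E[U_0-\xi_1\mid U_0>\xi_1]=e_K(d).$$
This proves the formula for the minimum.

The variable $W_K$ has a log-concave density, so $e_K$ is nonincreasing. Hence the continuous function $d/e_K(d)$ increases strictly from $0$ to $\infty$, and $m_K$ is unique.

Put $\lambda_K=\sqrt{2\log K}$. We use the standard fact that $\max_{k\le K}\xi_k-\lambda_K\to0$ in $L^1$. It gives $W_K/\lambda_K\to1$ in $L^1$. At $d=\theta\lambda_K$ with $0<\theta<1$, it follows that $d/e_K(d)\to\theta/(1-\theta)$. Thus $\sqrt2m_K\sim\lambda_K/2$.

**Part (b).** Now let $U=\max_{k\ge3}(\xi_k-d_k)$, which is independent of $Y$. Then $\mathsf J=\mathbb E\max(Y,U)\ge\mathbb EY>0$. Conditioning on $U$ gives $\Pr(U>Y)\le\kappa(d)\mathsf J$. Therefore
$$\mathsf S\le\mathsf J+\mathsf S=\mathbb E\xi_{\hat k}\le\mathbb E|\xi_1|+\mathbb E|\xi_2|+\lambda_K\Pr(U>Y)+\mathbb E(\max_k\xi_k-\lambda_K)^+\le\kappa(d)\lambda_K\mathsf J+O(1).$$
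This is the upper bound.

For the lower bound, fix $x$ and take $d_3=\dots=d_K=\lambda_K-x$. Then $U\to x$ in $L^1$. Hence $\mathsf J\to\mathbb E\max(Y,x)$ and $\mathsf S\ge(1+o(1))\lambda_K\Pr(Y<x)$.

For the last assertion, two classes suffice when $d>\sqrt2m_2$. When $d\le\sqrt2m_2$, take $x=0$ above. Uniformly in such $d$, we have $\mathsf S\ge(1/4+o(1))\lambda_K$ and $\mathsf J=O(1)$.

**Part (c).** Start with two classes and $d=\sqrt2m_2$, so that $\mathsf J=\mathsf S$. Add a third class with $d_3>d$, and let $P=\Pr(\xi_3-Y>d_3)>0$. This raises $\mathsf S$ by at least $(d_3-d)P$, and raises $\mathsf J$ by
$$P\cdot\mathbb E[\xi_3-Y-d_3\mid\xi_3-Y>d_3].$$

The survival function of $\xi_3-Y$ is $w\mapsto\int\varphi(x)\Phi(x-w)\Phi(x-w+d)\,dx$. It is log-concave, because marginals of log-concave functions are log-concave. The conditional mean above is thus nonincreasing in $d_3$.

For large finite $d_3$, we therefore have $\mathsf S>\mathsf J$. By continuity, this remains true when $d_2$ is decreased slightly. ∎

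### A.6 Proof of Theorem 5.4

We have $J_n+S_n=\mathbb E[X_{\hat z}(n)/n-\pi_{\hat z}]$. Take any sequence of distributions, padded with zeros. Pass to a subsequence on which every coordinate converges, and let $c_\infty$ be the limit of the first.

If $c_\infty=0$, the binomial fourth-moment bound gives
$$J_n+S_n\le(\mathbb E\eta^4)^{1/4}\le\Big(\sum_j\big(3\pi_j^2n^{-2}+\pi_jn^{-3}\big)\Big)^{1/4}\le\big(3cn^{-2}+n^{-3}\big)^{1/4}=o(n^{-1/2}).$$

If $c_\infty>0$, exactly $k\le1/c_\infty$ coordinates converge to $c_\infty$, for some $k\ge1$. The remaining coordinates stay a fixed distance below it. By (7), $\hat z\le k$ except with exponentially small probability. The Gaussian limit argument of A.5 then yields
$$\sqrt n\,(J_n+S_n)\le\sqrt n\;\mathbb E\max_{j\le k}\big(X_j(n)/n-\pi_j\big)+o(1)\longrightarrow\sqrt{c_\infty}\,a_k\le\frac{a_k}{\sqrt k}.$$
The uniform distribution on $k$ classes attains the limit $a_k/\sqrt k$.

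It remains to maximize over $k$. For $k\ge24$, the bound $a_k\le\sqrt{2\log k}$ gives $a_k/\sqrt k<0.515$. For $k\le23$, the tabulated values [18] show that the maximum is unique and occurs at $k=5$. The three largest values are:

| $k$ | 4 | 5 | 6 |
|---|---|---|---|
| $a_k$ | 1.02938 | 1.16296 | 1.26721 |
| $a_k/\sqrt k$ | 0.5147 | 0.5201 | 0.5173 |

A sequence attaining the maximum must therefore have $k=5$ and $c_\infty=1/5$ along every convergent subsequence. This proves the last claim. ∎
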